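\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,times}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\def\E{\mathbb{E}}
\def\pa{\mathrm{Pa}}
\def\nd{\mathrm{Nd}}

\begin{document}

\begin{center}
{\bf\LARGE A One-Node Proof of Identifiability for Generalized Hypergeometric Distribution (GHD) DAG Models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Park and Park showed that a DAG model is identifiable when each node, given its parents, follows a generalized hypergeometric distribution (GHD) of known type. Existing proofs reconstruct an ordering of the graph and then select the parents of each node. We give a proof that needs neither stage. Given two models for one distribution, we compute two conditional moments at a single node and conclude that the first graph is contained in the second. The proof also applies when the variables have infinite means, and it uses the non-degeneracy condition only once, in a form that is necessary for this containment.
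\end{abstract}

\section{Introduction}

A directed acyclic graphical (DAG) model describes a joint distribution through the conditional distribution of each variable given its parents. Many graphs can describe the same distribution, so a basic question is which restrictions on the conditional distributions make the graph unique.

For count data, Park and Raskutti \cite{PR15,PR18} answer this question by overdispersion, first for Poisson models and then for models with a quadratic variance function. Park and Park \cite{PP19} replace the variance by a factorial moment and prove that the class of generalized hypergeometric distribution (GHD) DAG models is identifiable. Rajendran et al.\ \cite{RKGA21} recover these results from the correctness of a general forward--backward search. All of these proofs reconstruct the graph by way of an ordering. The same plan is used for equal error variances \cite{CDW19,GDA20} and, recently, for semiparametric count models \cite{SPP26}.

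A second approach, due to Peters et al.\ \cite{PMJS11} and Peters and B\"uhlmann \cite{PB14}, supposes that two graphs give the same distribution. It deletes their common sinks and uses a case analysis with d-separation to find a reversed edge. In \cite{PB14}, the two models then assign different values to one conditional variance.

In this paper, we give a simpler proof of the identifiability theorem \cite[Thm.~2.4]{PP19}. We take the comparison of two graphs from \cite{PMJS11,PB14}. We take the moment argument, and the idea of working from the sources, from \cite{PR15,PR18,PP19}. Our contribution is the choice of where to compare: \emph{follow the ordering of the rival graph, stop at the first node that has lost a true parent, and condition on its rival parents.} This one choice rules out wrong orderings and missing edges together, with no scores, search procedure or d-separation. The separate finite-sample analysis of an algorithm in \cite[Sec.~3]{PP19} is not our subject.

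Section~\ref{SecSetup} fixes notation, Section~\ref{SecGHD} recalls GHD DAG models, and Section~\ref{SecIden} states the theorem and compares the proofs. The Appendix proves every statement without relying on any result of \cite{PP19}.

\section{GHD DAG Models and Identifiability}

We first recall the models and their moment relation, and then turn to identifiability.

\subsection{Problem set-up and notation}
\label{SecSetup}

Let $G=(V,E)$ be a DAG on $V=\{1,\dots,p\}$. We write $\pa(j)$ for the parents of $j$, and $\nd(j)$ for the nodes other than $j$ that no directed path from $j$ reaches. A DAG model for a vector $X=(X_j)_{j\in V}$ of non-negative integers is a factorization
\[
P(x)=\prod_{j\in V}P(x_j\mid x_{\pa(j)}).
\]
A class of DAG models is \emph{identifiable} if any two of its members with the same joint distribution have the same graph. Equalities between random variables are understood almost surely.

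Summing the factorization over the descendants of $j$, the last ones first, leaves $P(x_j\mid x_{\pa(j)})$ times a factor free of $x_j$. Hence $X_j$ has the same distribution given $X_{\nd(j)}$ as given $X_{\pa(j)}$, which is the local Markov property \cite{L96}. By the tower rule, for every function $h\ge 0$,
\begin{equation}
\label{EqnMarkov}
\E\big(h(X_j)\mid X_S\big)=\E\big(\,\E(h(X_j)\mid X_{\pa(j)})\mid X_S\big)
\qquad\text{whenever } S\subseteq\nd(j).
\end{equation}
No integrability is needed, because $h$ is non-negative.

\subsection{Generalized Hypergeometric Distribution (GHD) DAG Models}
\label{SecGHD}

Write $\langle a\rangle^k=a(a+1)\cdots(a+k-1)$ and $(a)_k=a(a-1)\cdots(a-k+1)$.

\begin{definition}[GHD DAG Models \cite{PP19}]
\label{DefGHD}
In a \emph{GHD DAG model}, the probability generating function of each $X_j$ given $X_{\pa(j)}$ is, near $s=1$, a hypergeometric series
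\[
\sum_{k\ge0}\gamma_{jk}\,\theta_j(X_{\pa(j)})^k\,\frac{(s-1)^k}{k!},
\qquad
\gamma_{jk}=\frac{\prod_i\langle a_{ji}\rangle^k}{\prod_l\langle b_{jl}\rangle^k}.
\]
Here $a(j)=(a_{ji})_i$ and $b(j)=(b_{jl})_l$ are finite lists of constants, and $\theta_j$ is any real function for which this defines a distribution.
\end{definition}

Poisson, binomial and negative binomial nodes are examples, and the type may vary from node to node. We write $\mu_j:=\E(X_j\mid X_{\pa(j)})\ge 0$. The only property of GHDs that the theorem uses is the following identity of \cite{PP19}, which we reprove in the Appendix.

\begin{proposition}[Constant Moments Ratio (CMR) Property]
\label{PropCMR}
Let $r\ge2$ be an integer with $P(X_j\ge r)>0$. Then $\mu_j$ is finite and
\[
\E\big((X_j)_r\mid X_{\pa(j)}\big)=c_j\,\mu_j^r,
\qquad\text{where } c_j:=\gamma_{jr}/\gamma_{j1}^r>0 .
\]
\end{proposition}

The map $x\mapsto c_jx^r$ is the CMR function $f_j^{(r)}$ of \cite{PP19}. The condition $P(X_j\ge r)>0$ is their condition $\max X_j\ge r$, which excludes Bernoulli nodes.

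\subsection{Identifiability}
\label{SecIden}

Two Poisson nodes show the idea. Let $X_2\mid X_1\sim\mathrm{Poisson}(\mu_2)$, and suppose that a rival model gives node $2$ no parent, so that $X_2\sim\mathrm{Poisson}(\lambda)$. Computing $\E(X_2)$ and $\E((X_2)_2)$ in both models gives $\E(\mu_2)=\lambda$ and $\E(\mu_2^2)=\lambda^2$. Thus $\mu_2$ has variance zero, and the edge $1\to2$ had no effect. The general proof is this same computation, conditional on the rival parents of one node.

\begin{assumption}[Identifiability Condition]
\label{Ass}
Fix any integer $r\ge2$. For every $j\in V$:
\begin{itemize}
\item[(i)] $P(X_j\ge r)>0$, and $c_j$ is known, that is, common to all models in the class;
\item[(ii)] $\mu_j$ is non-degenerate: it is not a function of $X_S$ for any $S\subseteq\nd(j)$ with $\pa(j)\not\subseteq S$.
\end{itemize}
\end{assumption}

This is \cite[Assumption~2.3]{PP19} with non-degeneracy spelled out; see also \cite[Thm.~2.2]{PR18}. In the display that follows their assumption, Park and Park express it as the strict inequality
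\[
\E\big((X_j)_r\big)>c_j\,\E\big(\E(X_j\mid X_S)^r\big)
\]
for these same sets $S$. That inequality implies (ii): if $\mu_j$ were a function of $X_S$, then \eqref{EqnMarkov} would give $\E(X_j\mid X_S)=\mu_j$, and the two sides would be equal. So we assume no more than they do. When the support of $X$ is a product set, (ii) just says that $\theta_j$ depends on each parent.

\begin{theorem}[Identifiability]
\label{Thm}
Under Assumption~\ref{Ass}, the joint distribution of a GHD DAG model determines its graph.

More precisely, let two GHD DAG models with graphs $G=(V,E)$ and $G'=(V,E')$ have the same joint distribution and satisfy (i). If the first satisfies (ii), then $E\subseteq E'$. If both do, then $E=E'$.
\end{theorem}

The proof is in Section~\ref{SecProofThm}. Its key point is that, at the first node of $G'$ that has lost a parent, all the rival parents are non-descendants in $G$. Both models can therefore compute the moments of that node given its rival parents.

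By comparison, the proof in \cite{PP19} is an induction that, at each position of the ordering, evaluates a moments ratio at the next node and at all remaining nodes. It must then extract the parents as a smallest conditioning set with ratio $1$, and a complete write-up must also allow for non-unique orderings. The proof in \cite{RKGA21} has the same two stages, as its forward and backward phases. In our proof, all that remains of the induction is the choice of a first node. No probabilistic statement is passed from one node to the next, and the parent selection stage is gone.

Dispensing with ratios also removes an implicit moment condition. Consider the chain
\[
X_1\sim\mathrm{Poisson}(e),\qquad
X_2\mid X_1\sim\mathrm{Poisson}(e^{1+X_1}),\qquad
X_3\mid X_2\sim\mathrm{Poisson}(e^{1+X_2}),
\]
whose parameters lie in the ranges simulated in \cite{PP19}. Here $\E(X_3)=e\,\E\exp\big((e-1)e^{1+X_1}\big)=\infty$, so every population ratio for node $3$ in their proof is $\infty/\infty$. Thm.~\ref{Thm} covers this chain. Its proof conditions only on a parent set of one of the two models, and such conditional moments are always finite.

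Finally, condition (ii) is exactly what the containment requires. This converse is not used in the proof of the theorem.

\begin{proposition}[Necessity of Non-degeneracy]
\label{PropNec}
If a GHD DAG model with graph $G$ satisfies (i) but not (ii), then its distribution also arises from a GHD DAG model with the same $a(j),b(j)$ whose graph lacks an edge of $G$.
\end{proposition}

\section{Appendix}

\subsection{Proof for Proposition~\ref{PropCMR}}

\begin{proof}
The $k$-th left derivative of the generating function at $s=1$ is $\E((X_j)_k\mid X_{\pa(j)})=\gamma_{jk}\theta_j^k$. Since $P(X_j\ge r)>0$, some value of the parents makes both $\gamma_{j1}\theta_j$ and $\gamma_{jr}\theta_j^r$ positive. Hence $c_j$ is defined and positive. Finally, $\mu_j=\gamma_{j1}\theta_j$ is finite and $\gamma_{jr}\theta_j^r=c_j\mu_j^r$.
\end{proof}

\subsection{Proof for Theorem~\ref{Thm}}
\label{SecProofThm}

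\begin{proof}
Primes refer to the second model. Number the nodes so that every edge of $G'$ goes from a smaller to a larger number. Suppose that $E\not\subseteq E'$, let $j$ be the first node with $\pa(j)\not\subseteq\pa'(j)$, and put $S:=\pa'(j)$.

Every $k<j$ has $\pa(k)\subseteq\pa'(k)\subseteq\{1,\dots,j-1\}$, so no edge of $G$ enters $\{1,\dots,j-1\}$ from outside. Hence $S\subseteq\{1,\dots,j-1\}\subseteq\nd(j)$. Now \eqref{EqnMarkov} for $G$, and Prop.~\ref{PropCMR} for both models, give
\begin{align*}
\E(\mu_j\mid X_S)&=\E(X_j\mid X_S)=\mu_j',\\
c_j\,\E(\mu_j^r\mid X_S)&=\E\big((X_j)_r\mid X_S\big)=c_j\,(\mu_j')^r .
\end{align*}
Thus $\E(\mu_j^r\mid X_S)=\E(\mu_j\mid X_S)^r<\infty$. This is equality in Jensen's inequality for the strictly convex function $x^r$ on $[0,\infty)$, so $\mu_j$ is constant given $X_S$. Since $S\subseteq\nd(j)$ and $\pa(j)\not\subseteq S$, this contradicts (ii).

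Therefore $E\subseteq E'$. If the second model also satisfies (ii), exchanging the two models gives $E=E'$.
\end{proof}

\subsection{Proof for Proposition~\ref{PropNec}}

\begin{proof}
Let $j$ and $S$ violate (ii). Since $\mu_j=\gamma_{j1}\theta_j$ with $\gamma_{j1}\ne0$, we have $\theta_j(X_{\pa(j)})=\theta_j'(X_S)$ for some function $\theta_j'$ whose values are among those of $\theta_j$. Give node $j$ the parent set $S$ and the parameter function $\theta_j'$, and leave the other nodes unchanged. The new graph is acyclic because $S\subseteq\nd(j)$, and it lacks an edge of $G$ because $\pa(j)\not\subseteq S$. The new factorization is a probability distribution that agrees with $P$ wherever $P$ is positive, so it equals $P$.
\end{proof}

\end{document}
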